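# Adam with Increasing Batch Size Attains the Accelerated Rate in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum (SGDM) and an increasing batch size reduces the full gradient norm of a smooth nonconvex loss at the rate $O(T^{-1/2})$. Kamo and Iiduka proved this, observed that Adam is faster in experiments, and asked whether Adam has a better rate in theory. We show that it does when the Hessian is Lipschitz continuous. Adam in its original form, with suitable constant hyperparameters and an increasing batch size, attains the rate $\tilde O(T^{-4/7})$ at the exponential moving average of its iterates. We use no restarts, clipping, extrapolation or gradient bound, and the noise needs only a bounded variance. With a linearly increasing batch size, a single run reaches gradient norm $\varepsilon$ in $\tilde O(\varepsilon^{-7/4})$ steps and $\tilde O(\varepsilon^{-7/2})$ stochastic gradients. Both exponents equal those of the dimension-free lower bounds for first-order methods, and the dimension affects only how small $\varepsilon$ must be. We also show that the acceleration is lost if the second-moment estimate is removed.

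**Keywords:** acceleration; Adam; convergence rate; increasing batch size; nonconvex optimization

## 1. Introduction

Adam (Kingma and Ba, 2015) and SGDM are the standard optimizers for the nonconvex empirical losses of deep learning. Both move along an exponential average of mini-batch gradients. Adam also divides each coordinate by the root of a running second moment. This paper asks how quickly Adam finds an $\varepsilon$-stationary point of the loss $f$, that is, a point $\theta$ with $\mathbb E\|\nabla f(\theta)\|\le\varepsilon$. We measure both the number of steps and the stochastic first-order oracle (SFO) complexity, which is the sum of the batch sizes.

Kamo and Iiduka (2025) showed that SGDM with constant hyperparameters and an exponentially increasing batch size needs $O(\varepsilon^{-2})$ steps. Adam reduced the gradient norm fastest in their experiments, and they conjectured that its rate is better. A Lipschitz gradient alone cannot yield such a result, because every first-order method then needs $\Omega(\varepsilon^{-2})$ steps in high dimension (Carmon et al., 2020). The standard additional assumption under which this barrier disappears is a Lipschitz Hessian.

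**Table 1.** Cost of finding an $\varepsilon$-stationary point. Only the dependence on $\varepsilon$ is shown, $\tilde O$ hides logarithms, and the noise assumptions vary. The sources are (1) Kamo and Iiduka (2025); (2) De et al. (2018), Défossez et al. (2022), Li et al. (2023) and Wang et al. (2023, 2024); (3) Ahn and Cutkosky (2024) and Xie et al. (2022); (4) Li and Lin (2023), Marumo and Takeda (2025) and Ushiyama and Sato (2026); (5) Patitucci et al. (2025).

| Optimizer | Lipschitz Hessian | Steps (large batches or exact gradients) | SFO |
|---|---|---|---|
| (1) SGDM | no | $O(\varepsilon^{-2})$ | — |
| (2) Adam | no | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-4})$ |
| (3) Clipped or restarted relatives of Adam | yes | — | $O(\varepsilon^{-7/2})$ |
| (4) Specially designed momentum methods | yes | $O(\varepsilon^{-7/4})$ | — |
| (5) Optimistic online-to-nonconvex method | yes | $O(\varepsilon^{-7/4})$ | $O(\varepsilon^{-7/2})$ |
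| **Adam [Theorem 3.2]** | yes | $\tilde O(\varepsilon^{-7/4})$ | $\tilde O(\varepsilon^{-7/2})$ |

Table 1 summarizes the known guarantees. Since Carmon et al. (2017), the exponent $7/4$ has been obtained by methods built for the purpose. Recent examples remove restarts (Ushiyama and Sato, 2026), randomize the momentum (Hermant et al., 2026), or clip a sequence of Chebyshev steps (He and Jiang, 2026). The exponent $7/2$ was obtained for modified forms of SGD (Fang et al., 2019; Cutkosky and Mehta, 2020) and of Adam. For Adam itself, we know of no earlier guarantee that improves either exponent in row (2) on this class of functions.

### 1.1 Contribution

We study mini-batch Adam with bias correction and constant hyperparameters.

1. We bound the full gradient norm for an arbitrary batch-size schedule (Theorem 3.1). The schedule enters only through $\sum_t 1/b_t$.
2. We deduce that Adam with an increasing batch size needs $\tilde O(\varepsilon^{-7/4})$ steps, which is the rate $\tilde O(T^{-4/7})$. With linear growth, the same run has SFO complexity $\tilde O(\varepsilon^{-7/2})$ (Theorem 3.2).
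3. We show that SGDM with the learning rates of Kamo and Iiduka still needs $\Omega(\varepsilon^{-2})$ steps on this class. Up to logarithms, so does the SGDM obtained by deleting the second moment from our tuning of Adam (Proposition 3.1).

The main difficulty is that the preconditioner of Adam can change abruptly and differently in each coordinate. Acceleration requires very little friction, while a single such change can add energy that friction would take many steps to remove. We prove that, in total, the energy added by these changes is a small fraction of the energy removed in the steps just before them.

## 2. Mini-batch Adam for Empirical Risk Minimization

### 2.1 Empirical risk minimization

Let $f=\frac1n\sum_{i=1}^n f_i\colon\mathbb R^d\to\mathbb R$ be the empirical loss and let $\theta_1$ be the initial point. Norms are Euclidean for vectors and operator norms for matrices.

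**Assumption 1.** Let $L,M,\Delta>0$ and $\sigma\ge0$.

(A1) $\nabla f$ is $L$-Lipschitz, $\nabla^2 f$ is $M$-Lipschitz, and $f(\theta_1)-f^\star\le\Delta$, where $f^\star=\inf f$.

(A2) For a random index $i$ and every $\theta$, $\mathbb E\nabla f_i(\theta)=\nabla f(\theta)$ and $\mathbb E\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.

(A3) The mini-batch gradient $g_t$ is the mean of $\nabla f_i(\theta_t)$ over $b_t$ fresh independent indices. The batch sizes $b_t$ are deterministic.

Write $G_t=\nabla f(\theta_t)$ and $\xi_t=g_t-G_t$. Conditionally on the first $t-1$ batches,
$$
\mathbb E[\xi_t]=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2/b_t. \tag{1}
$$
The proofs use (A2) and (A3) only through (1), so they apply to any stochastic gradient oracle with this property.

### 2.2 Mini-batch Adam and mini-batch SGDM

Partition the coordinates into $k$ blocks, and let a subscript $j$ denote block $j$. **The original Adam is the case $k=d$.** A smaller $k$ gives variants that share a second moment within each block, such as Adam-mini (Zhang et al., 2025).

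**Algorithm 1 (Mini-batch Adam).** The inputs are $\theta_1$, a learning rate $\eta>0$, weights $\beta_1,\beta_2\in(0,1)$, a stabilizer $\lambda>0$, and batch sizes $(b_t)$. Set $m_0=0$ and $v_0=0$. For $t=1,2,\dots$ and every block $j$, compute
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & \hat m_t&=m_t/(1-\beta_1^t),\\
v_{t,j}&=\beta_2v_{t-1,j}+(1-\beta_2)\|g_{t,j}\|^2, & \hat v_{t,j}&=v_{t,j}/(1-\beta_2^t),\\
\theta_{t+1,j}&=\theta_{t,j}-\eta\,\hat m_{t,j}\big/\big(\sqrt{\hat v_{t,j}}+\lambda\big).
\end{aligned}
$$

We evaluate the gradient at the exponential moving average
$$
\bar\theta_t=\sum_{i=1}^t w_{t,i}\theta_i,\qquad w_{t,i}=\frac{(1-\beta_1)\beta_1^{t-i}}{1-\beta_1^t}. \tag{2}
$$
This average does not influence the iteration.

SGDM in its stochastic heavy ball (SHB) form is
$$
p_t=\beta_1p_{t-1}+g_t,\qquad \theta_{t+1}=\theta_t-\alpha p_t,\qquad p_0=0. \tag{3}
$$
Its normalized form (NSHB) with learning rate $\eta$ is the case $\alpha=\eta(1-\beta_1)$.

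## 3. Mini-batch Adam with General and Increasing Batch Sizes

### 3.1 General batch size scheduler

For Algorithm 1, define
$$
\gamma=1-\beta_1,\quad \rho=1-\beta_2,\quad \alpha=\frac{2\eta\gamma}{\lambda},\quad V=\eta\sqrt{\frac{k\gamma}{\rho}},\quad q=\Big\lceil\log_2\frac1\gamma\Big\rceil .
$$
Here $\alpha$ bounds the SHB learning rate that Adam effectively uses after its initial steps, and $V$ bounds the length of a step. Let $\hat t$ be uniform on $\{\lceil T/2\rceil,\dots,T\}$ and independent of the run.

**Theorem 3.1 (Upper bound for mini-batch Adam).** There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds and that
$$
0<\rho\le\gamma\le c,\qquad \alpha L\le c\,q^{-16},\qquad \alpha MV\le c\gamma. \tag{4}
$$
Then, for all batch sizes and all $T\ge8/\rho$, Algorithm 1 satisfies
$$
\mathbb E\|\nabla f(\bar\theta_{\hat t})\|\le C\left(\sqrt{\frac{\gamma\,\Xi}{\alpha T}}+\frac{\Xi}{\alpha\lambda T}+\frac{\alpha M\,\Xi}{\gamma^3T}\right), \tag{5}
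$$
where
$$
\Xi=q^4\,\Xi_0,\qquad \Xi_0=\Delta+\frac{V^2}{\alpha\rho^2}+\alpha\sigma^2\sum_{t=1}^T\frac1{b_t}.
$$

The important feature of (4) is that $\alpha$ may be of order $1/L$, up to logarithms, even as $\beta_1\to1$. An argument based on the descent lemma needs $\alpha=O(\gamma/L)$, and the first term of (5) is then at least of order $T^{-1/2}$.

The proof is in Appendices A.1–A.3. It has four steps.

1. We write Adam as (3) with a random diagonal matrix $A_t$ in place of $\alpha$. The entries of $A_t$ rise slowly and may fall abruptly. Each fall is controlled by the fall at any recent step with a comparable gradient (Lemma A.1).
2. On a window of polylogarithmic length, the gradient sequence is close to a polynomial of degree $q$ in time. The error is controlled by the noise and by the energy dissipated in that window (Lemma A.2).
3. A polynomial that is large at one time keeps one sign and stays large on a subinterval. Momentum builds up there, and the fall of $A_t$ at an endpoint of that subinterval dissipates much more energy than the later fall can create (Lemma A.3).
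4. The trapezoidal rule then bounds the total dissipation (Lemma A.4). The dissipation controls the second moments, the momentum, and the spread of the iterates in (2).

### 3.2 Increasing batch size scheduler

Fix any $\kappa\ge1$. It will be the ratio $(1-\beta_1)/(1-\beta_2)$, which equals $100$ for the usual default weights. For a target accuracy $\varepsilon$, put
$$
\ell=\ln\frac{L^2}{M\varepsilon},\qquad \alpha=\frac{c}{L\ell^{16}},\qquad \gamma=\alpha^{1/2}(M\varepsilon)^{1/4},
$$
and choose
$$
\eta=\frac12\sqrt{\frac\varepsilon M},\qquad \beta_1=1-\gamma,\qquad \beta_2=1-\frac\gamma\kappa,\qquad \lambda=\frac\varepsilon\gamma. \tag{6}
$$
These choices satisfy $\alpha=2\eta\gamma/\lambda$, as in Section 3.1.

**Theorem 3.2 (Acceleration of mini-batch Adam with increasing batch size).** There is an absolute constant $C_1$ with the following property. Suppose that Assumption 1 holds and that the schedule satisfies $\sum_{t\le T}1/b_t=O(\log T)$. For all sufficiently small $\varepsilon$, Algorithm 1 with (6) achieves $\mathbb E\|\nabla f(\bar\theta_{\hat t})\|\le\varepsilon$ after
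$$
T=\Big\lceil C_1\,\ell^{12}\,\Delta L^{1/2}M^{1/4}\,\varepsilon^{-7/4}\Big\rceil
$$
steps. For the linear schedule $b_t=1+\lfloor\sigma^2t/(L\Delta)\rfloor$, the SFO complexity of this run is
$$
\tilde O\big(\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}+\Delta M^{1/2}\sigma^2\varepsilon^{-7/2}\big).
$$
Explicitly, $\varepsilon$ is sufficiently small when
$$
\ell\ge C_1,\quad k\kappa\gamma^2\le c^2,\quad k\kappa^3\sqrt\varepsilon\le\alpha^2M^{3/2}\Delta,\quad \gamma T\ge8\kappa,\quad \alpha\sigma^2\sum_{t\le T}\frac1{b_t}\le\Delta. \tag{7}
$$

The hypothesis covers linear growth and all faster schedules, including the exponential growth of Kamo and Iiduka.

### 3.3 Setting of the hyperparameters

Up to logarithms and problem constants, (6) reads
$$
\eta\approx T^{-2/7},\qquad 1-\beta_1\approx T^{-1/7},\qquad \lambda\approx T^{-3/7}.
$$
Growth faster than linear increases the SFO complexity without improving the exponent in (5). A constant batch size $b\ge\alpha\sigma^2T/\Delta$ also satisfies the last condition in (7), but it depends on the target accuracy, whereas the linear schedule does not.

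The number of blocks appears only in (7), which allows $k$ up to about $\varepsilon^{-1/2}$.

### 3.4 Comparison of our convergence results with previous ones

**Comparison with SGDM.** The gain in Theorem 3.2 is not explained by the Lipschitz Hessian and the averaging alone.

**Proposition 3.1 (SGDM on the same class).** Let $L=M=\Delta=1$ and $\sigma=0$. There is an absolute constant $c_2>0$ with the following property. For all $\varepsilon\le c_2$, $\alpha>0$ and $\beta_1\in[0,1)$, some $f\colon\mathbb R\to\mathbb R$ satisfying (A1) makes SHB obey $|f'(\theta_t)|>\varepsilon$ and $|f'(\bar\theta_t)|>\varepsilon$ for all
$$
t\le c_2\,\varepsilon^{-2}\max\Big\{\frac{1-\beta_1}{\alpha},\ \min\{1,\sqrt\alpha\}\Big\}.
$$

The first term shows that NSHB with $\eta=O(1/L)$ needs $\Omega(\varepsilon^{-2})$ steps for every momentum weight and batch-size schedule. This is the regime of Kamo and Iiduka, so Adam has the better rate they conjectured. Deleting $\hat v_t$ and the bias correction from our tuning gives SHB with learning rate $\alpha/2$. By the second term, that method needs $\tilde\Omega(\varepsilon^{-2})$ steps. The proposition does not separate Adam from every tuning of SHB, since it is weak when both $\alpha$ and $(1-\beta_1)/\alpha$ are polynomially small. Failures of the heavy ball method at large momentum were shown earlier by Goujaud et al. (2025).

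**Comparison with lower bounds.** In unrestricted dimension, first-order methods need $\Omega(\varepsilon^{-7/4})$ exact gradients under (A1) (Zhou, 2026; Zhang et al., 2026). With a general bounded-variance oracle, they need $\Omega(\varepsilon^{-7/2})$ stochastic gradients (Arjevani et al., 2020, 2023). For any fixed number of blocks, Theorem 3.2 is independent of $d$. Block-wise Adam is therefore minimax optimal in both costs at once, up to logarithms.

For $k=d$, the exponents are the same, but (7) restricts the dimension, so we do not claim minimax optimality. In low dimension, quasi-Newton methods can be faster (Jiang et al., 2025).

**Origin of the tools.** The trapezoidal and Jensen-type inequalities for a Lipschitz Hessian are used as in Marumo and Takeda (2025). Okamura et al. (2024) obtained the rate $T^{-4/7}$ for the heavy ball differential equation, using friction of order $T^{-1/7}$ and the continuous form of (2). Ahn and Cutkosky (2024) combined such averaging with a clipped Adam. Energy dissipation for continuous-time Adam appears in Barakat and Bianchi (2021). The new ingredient is the control of the discrete preconditioner in Lemmas A.1–A.3.

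## 4. Conclusion

On losses with a Lipschitz Hessian, unmodified Adam with an increasing batch size and iterate averaging converges at the accelerated rate $\tilde O(T^{-4/7})$. Linear growth of the batch size also gives SFO complexity $\tilde O(\varepsilon^{-7/2})$.

The result has three limitations. The hyperparameters depend on the target accuracy. The logarithmic factors are large and have not been optimized. The stabilizer $\lambda$ tends to zero polynomially but cannot be arbitrarily small, and our proof does not cover $\lambda=0$.

## Appendix A. Proofs of Theorems in the Paper

### A.1 Notation and the preconditioner

Assume the hypotheses of Theorem 3.1. Write $\beta=\beta_1$ and
$$
N=N_0q^4,\qquad t_0=\lceil2/\rho\rceil+1,\qquad t_1=t_0+N .
$$
The absolute integer $N_0\ge16$ is chosen in Lemma A.3, and $c$ is chosen after it. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Up to and including Lemma A.3, these constants do not depend on $N_0$ or $c$.

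Since $\gamma q^{20}\to0$ as $\gamma\to0$, a small $c$ in (4) makes $\gamma N^5$ and $\alpha LN^4$ as small as we wish. In particular, we may assume
$$
\gamma\le\tfrac1{10},\qquad \gamma N\le\tfrac12,\qquad \alpha LN^4\le\tfrac12,\qquad \alpha MV\le\tfrac\gamma8. \tag{8}
$$
Then $t_1\le4/\rho\le T/2$.

Define
$$
p_t=\frac{m_t}\gamma,\qquad z_{t,j}=\sqrt{\hat v_{t,j}},\qquad A_{t,j}=\frac{\eta\gamma}{(1-\beta^t)(z_{t,j}+\lambda)},\qquad \omega_{t,j}=A_{t-1,j}-\beta A_{t,j}.
$$
Let $A_t$ and $\omega_t$ be the diagonal matrices that multiply block $j$ by these numbers. Algorithm 1 becomes
$$
p_t=\beta p_{t-1}+g_t,\qquad D_t:=\theta_{t+1}-\theta_t=-A_tp_t,
$$
$$
z_{t,j}^2=(1-\rho_t)z_{t-1,j}^2+\rho_t\|g_{t,j}\|^2,\qquad \rho_t:=\frac{\rho}{1-\beta_2^t}.
$$
The sequence $\rho_t$ is decreasing. For $t\ge t_0-1$ we have $\beta^t\le\beta_2^t\le e^{-2}<1/7$, and hence
$$
\rho\le\rho_t\le\tfrac76\rho,\qquad \frac{\alpha\lambda}{2(z_{t,j}+\lambda)}\le A_{t,j}\le\alpha. \tag{9}
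$$

**Lemma A.1.** For all $t\ge1$, $\|D_t\|\le V$. For $t\ge t_0$ and every block, whose index we omit, the following hold.

(a) $0<\omega_t\le A_{t-1}\le\alpha$, $\ \gamma A_t\le4\omega_t$, and $|A_t-A_{t-1}|\le2\omega_t$.

(b) If $t_0\le\tau\le t\le\tau+N$ and $\|g_\tau\|\ge\|g_t\|/4$, then $\omega_t\lesssim\omega_\tau$.

*Proof.* Since $\beta\le\beta_2$, we have $w_{t,i}\le(\gamma/\rho)\rho_t\beta_2^{t-i}$. Jensen's inequality gives $\|\hat m_{t,j}\|^2\le(\gamma/\rho)\hat v_{t,j}$, and so $\|D_t\|\le V$.

(a) We have $z_t\ge\sqrt{1-\rho_t}\,z_{t-1}$ and $(1-\rho_t)^{-1/2}\le1+2\gamma/3$. Therefore
$$
A_t\le(1+2\gamma/3)A_{t-1},\qquad \omega_t\ge\gamma A_{t-1}/3. \tag{10}
$$
These inequalities give $\gamma A_t\le4\omega_t$ and $A_t-A_{t-1}\le2\omega_t$. The bounds $A_{t-1}-A_t\le\omega_t\le A_{t-1}$ follow from the definition.

(b) Put $u_t=\sqrt{1-\rho_t}\,z_{t-1}$ and $y_t=\sqrt{\rho_t}\,\|g_t\|$, so that $z_t^2=u_t^2+y_t^2$. Define
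$$
\chi_t=\frac{z_t-u_t}{z_t+\lambda},\qquad \varphi(u,y)=\frac{y}{u+y}\cdot\frac{y}{u+y+\lambda},
$$
with $\varphi(u,0)=0$. Since $z_t\asymp u_t+y_t$ and $(z_t-u_t)(z_t+u_t)=y_t^2$, we have $\chi_t\asymp\varphi(u_t,y_t)$. Moreover,
$$
\frac{\beta A_t}{A_{t-1}}=\left[\beta\cdot\frac{1-\beta^{t-1}}{1-\beta^t}\cdot\frac{z_{t-1}+\lambda}{u_t+\lambda}\right](1-\chi_t).
$$
The second factor in the bracket lies in $[1-\gamma/6,1]$, and the third lies in $[1,1+2\gamma/3]$. Thus the bracket lies in $[1-2\gamma,1-\gamma/3]$, and
$$
\omega_t\asymp A_{t-1}\big(\gamma+\varphi(u_t,y_t)\big). \tag{11}
$$

We have $u_s\le z_s\le(1+2\gamma/3)u_{s+1}$. Together with (10) and $\gamma N\le1/2$, this gives $u_\tau\le2u_t$ and $A_{t-1}\le2A_{\tau-1}$. Also $y_\tau\ge y_t/4$, because $\rho_\tau\ge\rho_t$. The function $\varphi$ is nonincreasing in $u$ and nondecreasing in $y$, and $\varphi(2u,y/4)\ge\varphi(u,y)/64$. Now (11) proves (b). ∎

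By the first claim, each $\theta_t$ lies in a deterministic bounded set. All expectations below are therefore finite.

For $t\ge t_0$, define the dissipation $\mathcal D_t$ and the term $\mathcal G_t$ that will bound the energy created at step $t$:
$$
\mathcal D_t=\langle p_t,\omega_tp_t\rangle+\langle p_{t-1},\omega_tp_{t-1}\rangle,\qquad \mathcal G_t=\langle g_t,\omega_tg_t\rangle .
$$
Let $K_t=\langle p_t,A_tp_t\rangle$. Lemma A.1(a) gives
$$
\mathcal G_t\le2\mathcal D_t,\qquad K_t\le\frac{4\mathcal D_t}\gamma,\qquad \|D_t\|^2\le\alpha K_t\le\frac{4\alpha\mathcal D_t}\gamma. \tag{12}
$$

### A.2 The energy created by the preconditioner

We now replace the factor $2$ in $\mathcal G_t\le2\mathcal D_t$ by a small constant, on average over time and up to a noise term. Both lemmas in this subsection hold on every sample path.

**Lemma A.2.** Let $t\ge t_1$ and $W=\{t-N,\dots,t\}$. Put $S=\sum_{\tau\in W}\mathcal D_\tau$ and $X=\sum_{\tau\in W}\|\xi_\tau\|^2$. There is a polynomial $P\colon\mathbb R\to\mathbb R^d$ of degree at most $q$ such that
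$$
\alpha\sum_{\tau\in W}\|g_\tau-P(\tau)\|^2\lesssim\big((\alpha L)^2N^7+\gamma N^4\big)S+\alpha X .
$$

*Proof.* Let $a=t-N$. We freeze the Hessian at the start of the window and the preconditioner at its end, setting $H=\nabla^2f(\theta_a)$ and $A=A_t$. Then $\|AH\|\le\alpha L$.

*Step 1: a forced linear recurrence.* For $\tau\in W$, let $r_\tau=G_\tau-G_a-H(\theta_\tau-\theta_a)$. By (A1),
$$
\|r_\tau\|\le\frac M2\|\theta_\tau-\theta_a\|^2\le\frac{MNV}2\sum_{s=a}^{t-1}\|D_s\|.
$$
The Cauchy–Schwarz inequality, (8) and (12) give
$$
\alpha\|r_\tau\|^2\le\gamma N^3S. \tag{13}
$$
For $a<\tau<t$ we have $D_\tau-D_{\tau-1}=-A_\tau g_\tau+\omega_\tau p_{\tau-1}$. Equivalently,
$$
\theta_{\tau+1}-2\theta_\tau+\theta_{\tau-1}=-A\big(G_a+H(\theta_\tau-\theta_a)\big)+e_\tau, \tag{14}
$$
where
$$
e_\tau=(A-A_\tau)g_\tau+\omega_\tau p_{\tau-1}-A(r_\tau+\xi_\tau).
$$

For $\tau<s\le t$ and every block $j$,
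$$
\omega_{s,j}\|g_{\tau,j}\|\lesssim\omega_{s,j}\|g_{s,j}\|+\omega_{\tau,j}\|g_{\tau,j}\|.
$$
This is immediate if $\|g_{\tau,j}\|\le\|g_{s,j}\|$, and otherwise it follows from Lemma A.1(b). Since $|A_{t,j}-A_{\tau,j}|\le2\sum_{s=\tau+1}^t\omega_{s,j}$ and $\omega_{s,j}\le\alpha$, we obtain
$$
\|(A-A_\tau)g_\tau\|^2\lesssim\alpha N\sum_{s=\tau+1}^t(\mathcal G_s+\mathcal G_\tau)\lesssim\alpha N^2S .
$$
Also $\|\omega_\tau p_{\tau-1}\|^2\le\alpha S$, and (13) gives $\|Ar_\tau\|^2\le\alpha N^2S$. Hence $E:=\max_{a<\tau<t}\|e_\tau\|$ satisfies
$$
E^2\lesssim\alpha N^2S+\alpha^2X. \tag{15}
$$

*Step 2: removing the forcing.* Let $(x_\tau)_{\tau\ge a}$ solve (14) with $e_\tau=0$, starting from $x_a=\theta_a$ and $x_{a+1}=\theta_{a+1}$. Put $Y=\max_{\tau\in W}\|\theta_\tau-x_\tau\|$. Summing the second differences twice gives $Y\le N^2(\alpha LY+E)$. By (8), $Y\le2N^2E$.

*Step 3: polynomial approximation.* Let $\partial$ denote the forward difference, and put $n_i=\|\partial^ix_a\|$. For $i\ge1$,
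$$
\partial^{i+2}x_a=-AH\,\partial^ix_{a+1}=-AH(\partial^ix_a+\partial^{i+1}x_a).
$$
Since $\alpha L\le1/(2N^2)$, induction gives $n_i\le N^{2-i}(n_1+n_2)$ for all $i\ge1$. Furthermore, $\partial x_a=D_a$ and $\partial^2x_a=D_{a+1}-D_a-e_{a+1}$. Thus (12) yields
$$
(n_1+n_2)^2\lesssim\alpha S/\gamma+E^2.
$$

Newton's formula states that $x_\tau=\sum_{i\ge0}\binom{\tau-a}{i}\partial^ix_a$. Let $Q(\tau)$ be the sum of the terms with $i\le q$. For $\tau\in W$,
$$
\|x_\tau-Q(\tau)\|\le N^2(n_1+n_2)\sum_{i>q}\frac1{i!}\le2\gamma N^2(n_1+n_2),
$$
where we used $2^{-q}\le\gamma$. Combining this with Step 2 and (15) gives
$$
\|\theta_\tau-Q(\tau)\|^2\lesssim\alpha N^6S+\alpha^2N^4X. \tag{16}
$$

Set $P(\tau)=G_a+H(Q(\tau)-\theta_a)$. Then
$$
g_\tau-P(\tau)=H(\theta_\tau-Q(\tau))+r_\tau+\xi_\tau.
$$
Sum the squared norms over $W$, and use (13), (16) and $(\alpha L)^2N^5\le1$. ∎

We will use the Markov brothers' inequality. If a real polynomial $\pi$ of degree at most $q$ satisfies $|\pi|\le\mu$ on an interval of length $N$, then $|\pi'|\le2q^2\mu/N$ on that interval.

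**Lemma A.3.** For a suitable choice of $N_0$ and $c$, there is an absolute constant $C'$ such that
$$
\sum_{t=t_1}^T\mathcal G_t\le\frac1{12}\sum_{t=t_0}^T\mathcal D_t+C'N\alpha\sum_{t=t_0}^T\|\xi_t\|^2 .
$$

*Proof.* Fix $t\ge t_1$ and take $W,S,X,P$ from Lemma A.2. Fix a block $j$, and put
$$
\Gamma=\|g_{t,j}\|,\qquad R_j=\max_{\tau\in W}\|g_{\tau,j}-P_j(\tau)\|.
$$
If $\Gamma\le8R_j$, then $\omega_{t,j}\Gamma^2\le64\alpha R_j^2$.

Suppose instead that $\Gamma>8R_j$. Let $e=g_{t,j}/\Gamma$ and $\pi=\langle e,P_j\rangle$. Let $\mu$ be the maximum of $|\pi|$ on the real interval $[t-N,t]$, so that $\mu\ge\pi(t)\ge7\Gamma/8$. By the Markov brothers' inequality, there is a subinterval of length $N/(4q^2)$ on which $\pi$ has constant sign and $|\pi|\ge\mu/2$.

Since $N/q^2\ge16$, this subinterval contains consecutive integers $s,\dots,s+h$ with $h\ge N/(8q^2)$. At these times $\tau$, the number $\langle e,g_{\tau,j}\rangle$ has constant sign and absolute value at least $7\Gamma/16-\Gamma/8\ge\Gamma/4$. Now
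$$
p_{s+h,j}-\beta^hp_{s,j}=\sum_{i=1}^h\beta^{h-i}g_{s+i,j},
$$
and $\beta^N\ge1/2$. Hence $\|p_{s+h,j}\|+\|p_{s,j}\|\ge h\Gamma/8$. Some $\tau\in\{s,s+h\}$ therefore satisfies both
$$
\|p_{\tau,j}\|\ge\frac{N\Gamma}{128q^2}\qquad\text{and}\qquad\|g_{\tau,j}\|\ge\frac\Gamma4 .
$$
Lemma A.1(b) gives
$$
\omega_{t,j}\Gamma^2\lesssim\frac{q^4}{N^2}\,\omega_{\tau,j}\|p_{\tau,j}\|^2 .
$$

Add the two cases over all blocks. Since $\sum_jR_j^2\le\sum_{\tau\in W}\|g_\tau-P(\tau)\|^2$, Lemma A.2 yields
$$
\mathcal G_t\lesssim\Big(\frac{q^4}{N^2}+(\alpha L)^2N^7+\gamma N^4\Big)S+\alpha X .
$$
Each time belongs to at most $N+1$ windows. After summing over $t$, the coefficient of $\sum_t\mathcal D_t$ is at most an absolute constant times
$$
\frac1{N_0}+(\alpha LN^4)^2+\gamma N^5 .
$$
Choose $N_0$ large and then $c$ small, so that this coefficient is at most $1/12$. ∎

From now on, $N_0$ and $c$ are fixed, and $N\asymp q^4$.

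### A.3 Proofs of Theorems 3.1 and 3.2

We first bound the initial steps. For $t\le t_1$, we have $\|\theta_t-\theta_1\|\le4V/\rho$. Smoothness and the inequality $\|\nabla f\|^2\le2L(f-f^\star)$ give
$$
f(\theta_t)-f^\star\le2\Delta+L\|\theta_t-\theta_1\|^2\lesssim\Xi_0.
$$
With (1) and $\alpha L\le1$, it follows that $\alpha\mathbb E\|g_t\|^2\lesssim\Xi_0$. Hence $\mathbb E\|p_t\|\lesssim\gamma^{-1}\sqrt{\Xi_0/\alpha}$. Since $V/\gamma\le V/\rho\le\sqrt{\alpha\Xi_0}$, we have shown that
$$
\mathbb E\big[f(\theta_t)-f^\star+\alpha\|g_t\|^2+V\|p_t\|\big]\lesssim\Xi_0\qquad(t\le t_1). \tag{17}
$$
For $t\ge t_0$, we have $\mathcal D_t\le3K_{t-1}+2\alpha\|g_t\|^2$ and $K_{t-1}\le V\|p_{t-1}\|$. Therefore
$$
\mathbb E\sum_{t=t_0}^{t_1}\mathcal D_t\lesssim\Xi. \tag{18}
$$

**Lemma A.4.** $\displaystyle\mathbb E\sum_{t=t_0}^T\mathcal D_t\lesssim\Xi$.

*Proof.* The function $s\mapsto\langle\nabla f(\theta_t+sD_t),D_t\rangle$ has an $M\|D_t\|^3$-Lipschitz derivative. The trapezoidal rule, (8) and (12) give
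$$
2\big(f(\theta_{t+1})-f(\theta_t)\big)\le\langle G_t+G_{t+1},D_t\rangle+\frac M6\|D_t\|^3\le\langle G_t+G_{t+1},D_t\rangle+\frac{\mathcal D_t}{12}. \tag{19}
$$

Put $J_t=\langle p_t,A_{t-1}p_{t-1}\rangle$. Substituting $g_t=p_t-\beta p_{t-1}$ gives the identity
$$
-\langle g_t+g_{t+1},D_t\rangle=\gamma K_t+J_{t+1}-J_t+\langle p_t,\omega_tp_{t-1}\rangle. \tag{20}
$$
Expanding $\mathcal G_t$ and using $\beta\ge9/10$, we find
$$
\langle p_t,\omega_tp_{t-1}\rangle=\frac{\langle p_t,\omega_tp_t\rangle+\beta^2\langle p_{t-1},\omega_tp_{t-1}\rangle-\mathcal G_t}{2\beta}\ge\frac{\mathcal D_t}3-\mathcal G_t. \tag{21}
$$

Next we treat the noise. By (1), $\mathbb E\langle\xi_{t+1},D_t\rangle=0$. The quantities $A_{t-1}$ and $p_t-\xi_t$ are determined by the first $t-1$ batches. Lemma A.1(a) and Young's inequality thus give
$$
\begin{aligned}
-\mathbb E\langle\xi_t,D_t\rangle&=\mathbb E\langle\xi_t,A_{t-1}\xi_t\rangle+\mathbb E\langle\xi_t,(A_t-A_{t-1})p_t\rangle\\
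&\le13\alpha\mathbb E\|\xi_t\|^2+\tfrac1{12}\mathbb E\mathcal D_t .
\end{aligned} \tag{22}
$$

Let $\Phi_t=2(f(\theta_t)-f^\star)+J_t$. Combining (19)–(22) yields
$$
\mathbb E[\Phi_{t+1}-\Phi_t]\le\mathbb E\big[-\tfrac16\mathcal D_t+\mathcal G_t+13\alpha\|\xi_t\|^2\big]. \tag{23}
$$
Since $J_{t_1}\le V\|p_{t_1}\|$, (17) gives $\mathbb E\Phi_{t_1}\lesssim\Xi_0$. At the final time,
$$
\mathbb EJ_{T+1}=\mathbb E\big[\beta K_T+\langle G_{T+1},A_Tp_T\rangle\big]\ge-\frac\alpha{4\beta}\mathbb E\|G_{T+1}\|^2\ge-\alpha L\,\mathbb E[f(\theta_{T+1})-f^\star],
$$
so $\mathbb E\Phi_{T+1}\ge0$.

Sum (23) from $t_1$ to $T$, and apply Lemma A.3 and (18). The result is $\frac1{12}\mathbb E\sum_{t=t_1}^T\mathcal D_t\lesssim\Xi$. Adding (18) completes the proof. ∎

**Lemma A.5.** Let $Z_t=\lambda+\max_jz_{t,j}$. Then
$$
\mathbb E\sum_{t=t_0}^TZ_t\lesssim\lambda T+\frac{\Xi}{\alpha\gamma\lambda}.
$$

*Proof.* Fix a block, omit its index, and let $s_t=\sqrt{z_t^2+\lambda^2}$. Then
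$$
s_t^2=(1-\rho_t)s_{t-1}^2+\rho_t(\lambda^2+\|g_t\|^2).
$$
Divide by $s_t$, and use $s_t\ge\sqrt{1-\rho_t}\,s_{t-1}$ and $s_t\ge\lambda$. This gives
$$
s_t\le(1-\rho_t/2)s_{t-1}+\rho_t\lambda+\rho_t\|g_t\|^2/s_t .
$$
Hence $U_t=\max\{s_t-2\lambda,0\}$ satisfies
$$
U_t\le(1-\rho/2)U_{t-1}+2\rho\|g_t\|^2/s_t\qquad(t\ge t_0).
$$
By (9) and Lemma A.1(a), $1/s_t\lesssim\omega_t/(\alpha\gamma\lambda)$. Also $U_t\le z_t$. Summing over times and blocks gives
$$
\sum_{t=t_0}^T\sum_jU_{t,j}\lesssim\frac1\rho\sum_jz_{t_0-1,j}+\frac1{\alpha\gamma\lambda}\sum_{t=t_0}^T\mathcal G_t .
$$

The second term has expectation $\lesssim\Xi/(\alpha\gamma\lambda)$, by (12) and Lemma A.4. For the first term, note that $\sum_jz_{t_0-1,j}^2$ is a weighted mean of the $\|g_i\|^2$ with $i<t_0$. By (17) and $\sqrt k\le V/\eta$, the expectation of the first term is
$$
\lesssim\frac{\sqrt k}\rho\sqrt{\frac{\Xi_0}\alpha}\le\frac{\Xi_0}\eta=\frac{2\gamma\,\Xi_0}{\alpha\lambda}.
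$$
Finally, $Z_t\le3\lambda+\sum_jU_{t,j}$. ∎

*Proof of Theorem 3.1.* Expand each $\nabla f(\theta_i)$ around $\bar\theta_t$ and average with the weights (2). The linear terms cancel. Since $\hat m_t=\sum_iw_{t,i}g_i$, we obtain
$$
\|\nabla f(\bar\theta_t)\|\le\|\hat m_t\|+\Big\|\sum_iw_{t,i}\xi_i\Big\|+\frac M2\sum_iw_{t,i}\|\theta_i-\bar\theta_t\|^2. \tag{24}
$$
We sum each term over $t_0\le t\le T$. In this range, $w_{t,i}\le2\gamma\beta^{t-i}$.

*The momentum.* By (9) and (12),
$$
\|\hat m_t\|^2\le4\gamma^2\|p_t\|^2\le\frac{8\gamma^2K_tZ_t}{\alpha\lambda}\lesssim\frac{\gamma\,\mathcal D_tZ_t}{\alpha\lambda}.
$$
The Cauchy–Schwarz inequality and Lemmas A.4 and A.5 give
$$
\mathbb E\sum_t\|\hat m_t\|\lesssim\sqrt{\frac{\gamma\,\Xi}{\alpha\lambda}}\sqrt{\lambda T+\frac\Xi{\alpha\gamma\lambda}}\le\sqrt{\frac{\gamma\,\Xi T}\alpha}+\frac\Xi{\alpha\lambda}.
$$

*The noise.* The $\xi_i$ are martingale differences, and $\sum_tw_{t,i}^2\lesssim\gamma$ for each $i$. Hence
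$$
\mathbb E\sum_t\Big\|\sum_iw_{t,i}\xi_i\Big\|\lesssim\sqrt{T\gamma\sigma^2\sum_{i\le T}b_i^{-1}}\le\sqrt{\frac{\gamma\,\Xi T}\alpha}.
$$

*The spread of the iterates.* The weighted mean minimizes the weighted sum of squared distances. Therefore
$$
\sum_iw_{t,i}\|\theta_i-\bar\theta_t\|^2\le\sum_iw_{t,i}\|\theta_i-\theta_t\|^2\le\sum_iw_{t,i}(t-i)\sum_{s=i}^{t-1}\|D_s\|^2 .
$$
After summation over $t$, the coefficient of $\|D_s\|^2$ is at most $2\gamma\sum_{h\ge1}h^2\beta^h\lesssim\gamma^{-2}$. By (12) and Lemma A.4,
$$
\mathbb E\sum_{s<T}\|D_s\|^2\lesssim\frac{V^2}\rho+\frac{\alpha\,\Xi}\gamma\lesssim\frac{\alpha\,\Xi}\gamma .
$$
The last term of (24) thus contributes $\lesssim\alpha M\Xi/\gamma^3$.

The index $\hat t$ is uniform on at least $T/2$ of these times. Dividing the three bounds by $T/2$ proves (5). ∎

*Proof of Theorem 3.2.* Assume (7). Since $\gamma=\sqrt c\,\ell^{-8}e^{-\ell/4}$, we have $q\le\ell$ when $C_1$ is large. Thus $\alpha L\le cq^{-16}$. The second condition in (7) gives $\rho\le\gamma\le c$. Since $V=\frac12\sqrt{k\kappa\varepsilon/M}$,
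$$
\alpha MV=\tfrac12\gamma^2\sqrt{k\kappa}\le c\gamma,\qquad \frac{V^2}{\alpha\rho^2}=\frac{k\kappa^3\sqrt\varepsilon}{4\alpha^2M^{3/2}}\le\Delta .
$$
Also $T\ge8/\rho$. Theorem 3.1 therefore applies, with $\Xi\le3\ell^4\Delta$.

Put $\zeta=\gamma\Xi/(\alpha\varepsilon^2T)$. The choice of $T$ gives $\zeta\le3/(\sqrt c\,C_1)$. By (6), the three terms in (5) equal $\varepsilon\sqrt\zeta$, $\varepsilon\zeta$ and $\varepsilon\zeta$. A large $C_1$ makes the right side of (5) at most $\varepsilon$.

As $\varepsilon\to0$ with the other quantities fixed, $\alpha$ is of order $\ell^{-16}$, $\gamma\to0$, $\gamma T\to\infty$ and $\log T=O(\ell)$. Hence (7) holds for all sufficiently small $\varepsilon$. For the linear schedule,
$$
\sigma^2\sum_{t\le T}\frac1{b_t}\le L\Delta(1+\ln T),\qquad \sum_{t\le T}b_t\le T+\frac{\sigma^2T^2}{L\Delta}.
$$
The first bound gives the last condition in (7) for small $\varepsilon$. The second gives the SFO complexity. ∎

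### A.4 Proof of Proposition 3.1

Here $\alpha$ is the learning rate in (3). Let $\theta_1=0$, $\beta=\beta_1$, $\gamma=1-\beta$ and $n_t=\sum_{i=0}^{t-1}\beta^i$. Then
$$
\tfrac12\min\{t,1/\gamma\}\le n_t\le\min\{t,1/\gamma\}.
$$
As long as $f'=-h$ at the iterates, SHB takes the steps $D_t=\alpha hn_t$. We use two instances.

*A long slope.* Let $f'=-2\varepsilon$ on $(-\infty,1/(4\varepsilon)]$. Let $f'$ rise smoothly to $0$ on the next unit interval and vanish afterwards. This function satisfies (A1) for small $\varepsilon$. While the iterates remain on the slope,
$$
\bar\theta_t\le\theta_t\le2\varepsilon\alpha\min\{t/\gamma,t^2\}.
$$
Both derivatives therefore equal $-2\varepsilon$ for all
$$
t\le\max\Big\{\frac\gamma{8\alpha\varepsilon^2},\ \frac1{\varepsilon\sqrt{8\alpha}}\Big\}. \tag{25}
$$

*A slope with bumps that are never sampled.* Let $C_0$ be a large absolute constant, and put
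$$
h=\max\{2\varepsilon,(16C_0\gamma/\alpha)^2\},\qquad r=C_0\sqrt h.
$$
Consider the trajectory generated by the constant derivative $-h$. Since $\alpha h/\gamma\ge16r$, there is a first time $t^*$ with $D_{t^*}\ge8r$, and $t^*-1\le16r/(\alpha h)$. Hence $h\theta_{t^*}\le128r^2/\alpha$.

The sequence $D_t$ is nonnegative, nondecreasing and concave, so $\theta_{t+1}-\theta_{t-i}\ge(i+1)D_t/2$. Also $\sum_{i<t}(i+1)\beta^i\ge n_t^2/2$, because the terms with $i+i'<t$ make up at least half of $\sum_{i,i'<t}\beta^{i+i'}$. It follows that
$$
\bar\theta_{t+1}-\bar\theta_t=\frac1{n_{t+1}n_t}\sum_{i=0}^{t-1}\beta^i(\theta_{t+1}-\theta_{t-i})\ge\frac{n_tD_t}{4n_{t+1}}\ge\frac{D_t}8 .
$$
To the right of $\theta_{t^*}$, each of the sequences $(\theta_t)$ and $(\bar\theta_t)$ thus has spacing at least $r$.

Divide this half-line into intervals of length $r$. Each contains an open subinterval of length $r/3$ that meets neither sequence. On that subinterval, add to $f'=-h$ a rescaled smooth nonnegative bump with integral $hr$. The trajectory is unchanged, and $f'=-h$ at every $\theta_t$ and every $\bar\theta_t$. Moreover,
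$$
|f''|\lesssim\frac{\sqrt h}{C_0},\qquad |f'''|\lesssim\frac1{C_0^2},\qquad f(0)-\inf f\le\frac{128C_0^2h}\alpha+C_0h^{3/2}.
$$
So there is an absolute constant $c_3>0$ such that (A1) holds whenever $h\le c_3\min\{1,\alpha\}$. In that case, the conclusion holds for all $t$.

*The remaining case.* Suppose that $h>c_3\min\{1,\alpha\}$ and that $\varepsilon$ is small. Then either $\gamma/\alpha\gtrsim\min\{1,\sqrt\alpha\}$ or $\alpha\lesssim\varepsilon$. The latter implies $1/(\varepsilon\sqrt\alpha)\gtrsim\sqrt\alpha\,\varepsilon^{-2}$. In both cases, (25) gives the claimed bound. ∎
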